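\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{On the Loss of Isotropy in Krylov Spaces\\ of Perturbed skew-Hamiltonian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saltenberger and Senn showed that every Lagrangian subspace $\Lag\subset\R^{2n}$ is a Krylov space $\K_n(H,x)$ of a real skew-Hamiltonian matrix $H$. The question of how robust such a realization can be made is considered here. For $n\ge2$ and $\|H\|_2=1$, let $\mu$ be the least constant such that $\K_n(H+E,x)$, whenever it is $n$-dimensional, lies within gap $\mu\|E\|_2$ of some Lagrangian subspace, for all real $E$ with $\|E\|_2\le\beta$. It is proven that the infimum of $\mu$ over all realizations of $\Lag$ equals
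$$ n\Big/\sqrt{\min\{n,\ \log(e+1/(n\beta))\}} $$
up to absolute constant factors. Hence the order $n$ is optimal for $\beta\ge 1/n$. It can be reduced to $\sqrt n$, and no further, if $\beta$ is exponentially small in $n$. Realizations of optimal order are constructed explicitly. For the realization with an orthonormal Krylov sequence, the expected first-order loss of isotropy under standard Gaussian perturbations is shown to be of order $n\sqrt{\log n}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this work is the stability of the relation between skew-Hamiltonian matrices, Krylov spaces and Lagrangian subspaces. We begin by recalling these notions. Let $n\ge2$ and
$$ J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}\in\R^{2n\times 2n}. $$
A subspace of $\R^{2n}$ on which the form $x^TJy$ vanishes is \emph{isotropic}, and an isotropic subspace of the maximal dimension $n$ is \emph{Lagrangian}. The adjoint of $A\in\R^{2n\times2n}$ for this form is $A^\star=J^TA^TJ$. A matrix $H$ is \emph{skew-Hamiltonian} if $H=H^\star$, that is, if $JH$ is skew-symmetric. We write $\K_j(A,x)=\operatorname{span}\{x,Ax,\dots,A^{j-1}x\}$. The structure-preserving Arnoldi method of Mehrmann and Watkins rests on the following fact \cite[Prop.~3.3]{MW}.

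\begin{proposition}\label{prop:MW}
All Krylov spaces of a skew-Hamiltonian matrix are isotropic.
\end{proposition}

Saltenberger and Senn \cite{SS} proved the converse. For a basis $(x_1,\dots,x_n)$ of a Lagrangian subspace $\Lag$, they described all skew-Hamiltonian $H$ with $Hx_k=x_{k+1}$ for $k<n$. They also showed that
\begin{equation}\label{eq:Hhat}
\widehat H=K+K^\star,\qquad K=[\,x_2\ \cdots\ x_n\,]\,[\,x_1\ \cdots\ x_{n-1}\,]^+,
\end{equation}
has minimal $2$-norm and minimal Frobenius norm among these matrices. Their application \cite[Sec.~4]{SS} assumes that the Krylov space of a slightly perturbed skew-Hamiltonian matrix is close to a Lagrangian subspace. In an experiment with an orthonormal basis and a random perturbation of magnitude $\beta$, they observed a gap of roughly $\mathcal O(n\beta)$.

A given $\Lag$ is generated by many skew-Hamiltonian matrices, so one may hope to remove the factor $n$ by choosing a better one. We determine how far this is possible. Let $\|\cdot\|$ be the $2$-norm and $P_\U$ the orthogonal projector onto $\U$. For an $n$-dimensional subspace $\U\subset\R^{2n}$ put
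$$ \delta(\U)=\min\{\|P_\U-P_{\mathcal M}\|\ ;\ \mathcal M\subset\R^{2n}\text{ Lagrangian}\}. $$

\begin{definition}\label{def:mu}
A realization of a Lagrangian subspace $\Lag\subset\R^{2n}$ is a pair $(H,x)$ such that $H\in\R^{2n\times2n}$ is skew-Hamiltonian, $\|H\|=\|x\|=1$ and $\K_n(H,x)=\Lag$. For $0<\beta\le\infty$ we define
$$ \mu_\beta(H,x)=\sup\frac{\delta(\K_n(H+E,x))}{\|E\|}, $$
where $E\in\R^{2n\times2n}$ ranges over all matrices with $0<\|E\|\le\beta$ and $\dim\K_n(H+E,x)=n$.
\end{definition}

Thus $\mu_\beta$ is the best constant in a linear perturbation bound that is valid throughout the ball of radius $\beta$. The normalization $\|H\|=1$ only means that perturbations are measured relative to $H$. With
$$ \ell(\beta)=\log\Big(e+\frac1{n\beta}\Big),\qquad \Psi(n,\beta)=\frac{n}{\sqrt{\min\{n,\ell(\beta)\}}}, $$
our main result is that
\begin{equation}\label{eq:main}
c\,\Psi(n,\beta)\ \le\ \inf_{(H,x)\text{ realizes }\Lag}\mu_\beta(H,x)\ \le\ C\,\Psi(n,\beta)
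\end{equation}
for all $n\ge2$, all $\beta\in(0,\infty]$ and all $\Lag$, with absolute constants $c,C>0$.

Condition numbers and perturbation bounds for the Krylov spaces of a given matrix or pencil are derived in \cite{CGK,Kuz,MS,PVD}. For isotropic invariant subspaces of a given skew-Hamiltonian matrix under structured perturbations, see \cite{Kre}. These results describe the sensitivity by the inverse of a Sylvester-type operator that depends on the matrix. Such an operator also appears in Lemma~\ref{lem:sylvester} below. To our knowledge, neither the optimization over all realizations nor the dependence of the optimum on $n$ and $\beta$ has been treated before.

The results are arranged in three parts.
\begin{itemize}
\item[(a)] Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main} (Corollary~\ref{cor:upper}). It is attained by the matrix \eqref{eq:Hhat} for an orthogonal basis whose lengths are graded according to $\beta$ (Theorem~\ref{thm:upper}).
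\item[(b)] Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}). Its core is a trade-off for real unreduced Hessenberg matrices of norm at most one (Theorem~\ref{thm:tradeoff}): unless the Arnoldi process is very close to a breakdown, the Krylov space of dimension $n-1$ contains a good approximate eigenvector.
\item[(c)] Section~\ref{sec:applications} returns to the matrix used in the experiment of \cite{SS}. For this matrix $\mu_\beta$ is of order $n$ for every $\beta$ (Corollary~\ref{cor:orthonormal}). For standard Gaussian $E$ and $\beta\to0$, the perturbation $\beta E$ causes an expected gap of order $\beta n\sqrt{\log n}$ (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Notation and preliminary results}

The letters $c,C$ denote positive absolute constants whose values may change from line to line. We write $\imath$ for the imaginary unit, $A^+$ for the Moore--Penrose inverse and $\log_+s=\log\max\{1,s\}$. Transposition never includes complex conjugation. If $\U$ and $\mathcal M$ have equal dimension and the columns of $U$ are an orthonormal basis of $\U$, then $\|P_\U-P_{\mathcal M}\|=\|(I-P_{\mathcal M})U\|$.

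We put $\omega(\U)=\|U^TJU\|$. Then $|y^TJz|\le\omega(\U)\|y\|\|z\|$ for all $y,z$ in the complex span of $\U$. A standard polar decomposition argument shows that $\omega$ and $\delta$ are equivalent.

\begin{proposition}\label{prop:gap}
If $\U\subset\R^{2n}$ has dimension $n$, then $\frac12\omega(\U)\le\delta(\U)\le\omega(\U)\le1$.
\end{proposition}

\begin{proof}
For Lagrangian $\mathcal M$ we have $\omega(\U)=\|P_\U JP_\U-P_{\mathcal M}JP_{\mathcal M}\|\le2\|P_\U-P_{\mathcal M}\|$. Conversely, let $U_1,U_2$ be the upper and lower halves of $U$ and let $Z=U_1+\imath U_2$. Then $Z^*Z=I+\imath U^TJU$, so each singular value $s$ of $Z$ satisfies $|s-1|\le|s^2-1|\le\omega(\U)$. Hence $\|Z-W\|\le\omega(\U)$ for a unitary polar factor $W$ of $Z$. The matrix $U'$ with halves $\re W$ and $\im W$ has orthonormal columns spanning a Lagrangian subspace $\mathcal M$, and $\|(I-P_{\mathcal M})U\|\le\|U-U'\|\le\omega(\U)$.
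\end{proof}

\section{Construction of robust realizations}\label{sec:upper}

Let the columns of $Q=[\,q_1\ \cdots\ q_n\,]$ be any orthonormal basis of $\Lag$. For $0\le\varepsilon\le1/n$ define
\begin{equation}\label{eq:Heps}
\nu_k=e^{-\varepsilon(n-1-k)},\qquad T_\varepsilon=\sum_{k=1}^{n-1}\nu_ke_{k+1}e_k^T,\qquad H_\varepsilon=QT_\varepsilon Q^T+(QT_\varepsilon Q^T)^\star.
\end{equation}
This is the matrix \eqref{eq:Hhat} for the basis $x_k=\nu_1\cdots\nu_{k-1}q_k$. In the orthonormal basis $[\,Q\ \ J^TQ\,]$ it equals $T_\varepsilon\oplus T_\varepsilon^T$. Therefore $\|H_\varepsilon\|=1$, and $(H_\varepsilon,q_1)$ is a realization of $\Lag$. The effect of the weights is described by the next lemma. Its proof estimates Schur multipliers by Fourier integrals, a technique used for Sylvester equations in \cite{BDM}.

\begin{lemma}\label{lem:sylvester}
Let $\Omega\in\R^{n\times n}$ be skew-symmetric and let
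$$ S_{ij}=\nu_j\Omega_{i,j+1}-\nu_i\Omega_{i+1,j},\qquad 1\le i,j\le n-1. $$
Then $\|\Omega\|\le C\varepsilon^{-1/2}\|S\|$ if $0<\varepsilon\le1/n$, and $\|\Omega\|\le n\|S\|$ if $\varepsilon=0$.
\end{lemma}

\begin{proof}
The matrix with entries $\widetilde S_{ij}=S_{ij}/\sqrt{\nu_i\nu_j}$ is symmetric and $\|\widetilde S\|\le e\|S\|$. Entries with indices out of range are taken to be zero. With $\theta(m)=e^{\varepsilon m^2/4}$, the definition of $S$ reads
$$ e^{\varepsilon/4}\theta(j-i)\widetilde S_{ij}=\theta(j-i+1)\Omega_{i,j+1}-\theta(j-i-1)\Omega_{i+1,j},\qquad 1\le i,j\le n-1. $$
These identities telescope along antidiagonals. Writing $m_s=j-i-1-2s$ and using $\Omega_{ji}=-\Omega_{ij}$, we get for $1\le i<j\le n$
\begin{equation}\label{eq:telescope}
\Omega_{ij}=e^{\varepsilon/4}\sum_{s=0}^{j-i-1}\frac12\,\frac{\theta(m_s)}{\theta(j-i)}\,\widetilde S_{i+s,\,j-1-s}.
\end{equation}
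Let $\chi(y)=\min\{1,\max\{0,(1+y)/2\}\}$, so that $\chi(y)+\chi(-y)=1$. The substitution $s\mapsto j-i-1-s$ changes the sign of $m_s$ and leaves the summand in \eqref{eq:telescope} unchanged. So the factor $\frac12$ may be replaced by $\chi(\sqrt\varepsilon\,m_s)$. Now define, for all $1\le i,j\le n$,
\begin{equation}\label{eq:V}
V_{ij}=\sum_{s=0}^{n-2}\chi(\sqrt\varepsilon\,m_s)\frac{\theta(m_s)}{\theta(j-i)}\,\widetilde S_{i+s,\,j-1-s}.
\end{equation}
For $i<j$, the terms of $V_{ij}$ with $s\ge j-i$ add up to $V_{ji}$. Consequently $\Omega=e^{\varepsilon/4}(V-V^T)$. If $\varepsilon=0$, then $V$ is a sum of $n-1$ shifted submatrices of $S/2$, which proves the second claim.

Let $\varepsilon>0$. The $s$-th term of $V$ is a shifted submatrix of $[F_\xi(\sqrt\varepsilon(j-i))\widetilde S_{ij}]$, where
$$ \xi=(2s+1)\sqrt\varepsilon,\qquad F_\xi(y)=\chi(y)\,e^{-\xi y/2-\xi^2/4}. $$
Write $F_\xi(y)=\int\widehat F_\xi(\vartheta)e^{\imath\vartheta y}\,d\vartheta$. Entrywise multiplication by $e^{\imath\vartheta\sqrt\varepsilon(j-i)}$ is a unitary similarity, so this term has norm at most $\|\widetilde S\|\int|\widehat F_\xi|$. The Cauchy--Schwarz inequality with a weight $a^2+\vartheta^2$, Plancherel's theorem and optimization over $a$ give the Carlson--Beurling inequality $\int|\widehat F_\xi|\le(\|F_\xi\|_{L^2}\|F_\xi'\|_{L^2})^{1/2}$. Since $\chi$ vanishes for $y\le-1$,
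$$ \|F_\xi\|_{L^2}\le e^{\xi/2-\xi^2/4}\,\xi^{-1/2},\qquad \|F_\xi'\|_{L^2}\le e^{\xi/2-\xi^2/4}\,(1+\xi^{1/2}). $$
Hence $\int|\widehat F_\xi|\le e^{1-\xi/2}(1+\xi^{-1/4})$. This bound is decreasing and integrable on $(0,\infty)$, so its sum over $\xi=(2s+1)\sqrt\varepsilon$, $s\ge0$, is at most $C\varepsilon^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0\le\varepsilon\le1/n$ and $A=H_\varepsilon+E$, where $E$ is real and $\|E\|\le e^{-\varepsilon n^2}/(3n)$. Then $\K_n(A,q_1)$ has dimension $n$ and
$$ \delta(\K_n(A,q_1))\le\begin{cases}C\varepsilon^{-1/2}\|E\|&\text{if }\varepsilon>0,\\ 18\,n\,\|E\|&\text{if }\varepsilon=0.\end{cases} $$
\end{theorem}

\begin{proof}
Let $y_1=q_1$, $y_{k+1}=Ay_k/\nu_k$ and $Y=[\,y_1\ \cdots\ y_n\,]$. Then $Y=q_1e_1^T+AYT_\varepsilon^+$ and $Q=q_1e_1^T+H_\varepsilon QT_\varepsilon^+$. Subtracting and iterating gives
$$ Y-Q=\sum_{j=0}^{n-2}H_\varepsilon^jEY(T_\varepsilon^+)^{j+1}. $$
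As $\|T_\varepsilon^+\|\le e^{\varepsilon n}$, we obtain $\|Y-Q\|\le\|Y\|/3$ and thus $\|Y-Q\|\le1/2$. So all singular values of $Y$ lie in $[1/2,3/2]$. For $\Omega=Y^TJY$, Proposition~\ref{prop:gap} yields $\delta(\K_n(A,q_1))\le4\|\Omega\|$. Since $JH_\varepsilon=H_\varepsilon^TJ$,
\begin{equation}\label{eq:S}
S_{ij}=\nu_j\Omega_{i,j+1}-\nu_i\Omega_{i+1,j}=y_i^T(JA-A^TJ)y_j=y_i^T(JE-E^TJ)y_j.
\end{equation}
Therefore $\|S\|\le\frac92\|E\|$, and Lemma~\ref{lem:sylvester} finishes the proof.
\end{proof}

Increasing $\varepsilon$ improves the constant but shrinks the ball in which the bound is proven. We now choose $\varepsilon$ to match $\beta$.

\begin{corollary}\label{cor:upper}
Let $0<\beta\le\infty$ and $\varepsilon=\min\{n,\ell(\beta)\}/(2n^2)$. Then $\mu_\beta(H_\varepsilon,q_1)\le C\,\Psi(n,\beta)$.
\end{corollary}

\begin{proof}
We have $\varepsilon^{-1/2}=\sqrt2\,\Psi(n,\beta)$. If $\ell(\beta)\ge4$, then $1/(n\beta)=e^{\ell(\beta)}-e\ge3e^{\ell(\beta)/2}$, so Theorem~\ref{thm:upper} covers all $E$ with $\|E\|\le\beta$. If $\ell(\beta)<4$, it covers all $E$ with $\|E\|\le1/(3e^2n)$. For larger $E$ we use $\delta\le1\le3e^2n\|E\|$ and $\Psi(n,\beta)\ge n/2$.
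\end{proof}

\section{Lower bounds for arbitrary realizations}\label{sec:lower}

Let $(H,x)$ be any realization of $\Lag$. By Proposition~\ref{prop:MW} the space $\K_{n+1}(H,x)$ has dimension at most $n$, so $\Lag$ is $H$-invariant. The Arnoldi process therefore gives $Q\in\R^{2n\times n}$ with orthonormal columns such that
$$ HQ=QT,\qquad Qe_1=x. $$
Here $T\in\R^{n\times n}$ is an unreduced upper Hessenberg matrix with $\|T\|\le1$. To every such $T$ we attach the numbers
\begin{align*}
\rho&=\min\{\|(T-\lambda I)v\|\ ;\ \lambda\in\C,\ v\in\C^n,\ \|v\|=1,\ v_n=0\},\\
\tau&=\min\{\|\Delta\|\ ;\ \Delta\in\R^{n\times n},\ \dim\K_n(T+\Delta,e_1)<n\}.
\end{align*}
Both lie in $(0,1]$. The first is the smallest residual of an approximate eigenvector in the complex span of $\K_{n-1}(H,x)$. The second is the real distance of the pair $(T,e_1)$ to uncontrollability.

\subsection{Two kinds of harmful perturbations}

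\begin{lemma}\label{lem:harm}
For every $\beta>0$ we have $\mu_\beta(H,x)\ge1/(2\rho)$. If $\beta>\tau$, then also $\mu_\beta(H,x)\ge1/(2\tau)$.
\end{lemma}

\begin{proof}
Let $\lambda\in\C$, let $v\in\C^n$ be a unit vector with $v_n=0$, and put $z=Qv$. Then $z=f(H)x$ for a complex polynomial $f$ of degree at most $n-2$. For real $E$ and $s>0$, the vectors $z_s=f(H+sE)x$ and $r_s=(H+sE-\lambda I)z_s$ lie in the complex span of $\K_n(H+sE,x)$. This space has dimension $n$ for small $s$. Since $J$ and $JH$ are skew-symmetric, $z_s^TJr_s=s\,z_s^TJEz_s$. Proposition~\ref{prop:gap} now gives
\begin{equation}\label{eq:firstorder}
\liminf_{s\downarrow0}\frac{\delta(\K_n(H+sE,x))}{s}\ \ge\ \frac{|z^TJEz|}{2\|(T-\lambda I)v\|}.
\end{equation}
Choose $(\lambda,v)$ attaining $\rho$. After multiplying $v$ by a phase, $\re z$ and $\im z$ are orthogonal. Let $S$ be a real symmetric matrix of norm one with $S\re z=\re z$ and $S\im z=-\im z$. Then $z^TSz=1$, and $E=J^TS$ proves the first claim.

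For the second claim let $\Delta$ attain $\tau$ and put $A_0=H+Q\Delta Q^T$. The space $\mathcal V=\K_n(A_0,x)\subset\Lag$ has dimension $j<n$ and is $A_0$-invariant. Let $q\in\mathcal V$ be a unit vector orthogonal to $\K_{j-1}(A_0,x)$, where $\K_0=\{0\}$, and put $A_s=A_0+sJxq^T$ for $s>0$. Then $A_s^ix=A_0^ix$ for $i<j$, while $A_s^jx-A_0^jx$ is a nonzero multiple of $Jx\perp\Lag$. Thus $\K_{j+1}(A_s,x)$ has dimension $j+1$ and contains both $x$ and $Jx$. Hence $\omega(\K_{j+1}(A_s,x))=1$.

The space $\K_{j+1}(A,x)$ depends continuously on $A$ near $A_s$. Moreover, the matrices $A$ with $\dim\K_n(A,x)=n$ are dense, because they form the complement of a proper algebraic set. So there are such matrices arbitrarily close to $A_0$ for which $\omega(\K_n(A,x))$ is arbitrarily close to $1$. As $\|A_0-H\|=\tau<\beta$, the claim follows from Proposition~\ref{prop:gap}.
\end{proof}

It remains to show that $\rho$ and $\tau$ cannot both be large. This is a statement about $T$ alone.

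\subsection{Estimates for the Arnoldi polynomials}

Solving column by column, we find a unique polynomial vector $u(z)=[\,u_1(z)\ \cdots\ u_n(z)\,]^T$ and a unique polynomial $p(z)$ with
\begin{equation}\label{eq:u}
u_1(z)=1,\qquad u(z)^T(zI-T)=p(z)e_n^T.
\end{equation}
The polynomial $u_n$ has degree $n-1$. Its leading coefficient is the reciprocal of the product of the subdiagonal entries of $T$, so it has modulus at least one. The polynomial $p$ has degree $n$ and its zeros are eigenvalues of $T$. We study the smooth function
$$ \phi(z)=\log\|u(z)\|\ge0, $$
mostly on the disc $D=\{|z|\le4\}$. Its Laplacian is, up to a constant factor, the curvature of the line bundle spanned by $u$, a familiar object in the theory of Cowen and Douglas \cite{CD}. It is controlled by $\rho$.

\begin{lemma}\label{lem:curvature}
\begin{itemize}
\item[(a)] For each $z_0\in\C$ the function $\phi(z)-|z-z_0|^2/(2\rho^2)$ is superharmonic.
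\item[(b)] For $|z|\ge3$ we have $\phi(z)\ge n/3$.
\item[(c)] We have $\rho^2\le20/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_z$ consist of the first $n-1$ columns of $zI-T$ and let $\tilde u$ consist of the first $n-1$ entries of $u$. The $n-1$ singular values of $W_z^T$ are at least $\rho$, and its kernel is $\C u(z)$. Differentiating $W_z^Tu=0$ gives $W_z^Tu'=-\tilde u$. Hence $\rho\dist(u',\C u)\le\|u\|$, and the Laplacian of $\phi$ equals
$$ 2\,\frac{\|u\|^2\|u'\|^2-|u^*u'|^2}{\|u\|^4}=2\,\frac{\dist(u',\C u)^2}{\|u\|^2}\le\frac2{\rho^2}. $$
This proves (a). From $W_z^Tu=0$ and $\|T\|\le1$ we also get $|z|\|\tilde u\|\le\|u\|$, so
\begin{equation}\label{eq:un}
(1-|z|^{-2})\|u(z)\|^2\le|u_n(z)|^2\le\|u(z)\|^2\qquad(|z|>1).
\end{equation}
In particular, all zeros of $u_n$ lie in the closed unit disc. Thus $|u_n(z)|\ge2^{n-1}\ge e^{n/3}$ for $|z|\ge3$, which is (b).

By Jensen's formula and \eqref{eq:un}, the mean of $\phi$ over $|z|=3$ exceeds its mean over $|z|=2$ by at least $(n-1)\log\frac32-\frac12\log\frac43\ge n/8$. By (a), it does so by at most $5/(2\rho^2)$. This gives (c).
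\end{proof}

To bring in $\tau$, define
$$ d(\lambda)=\min\{\|y^T(T-\lambda I)\|\ ;\ y\in\C^n,\ \|y\|=1,\ y_1=0\}. $$
As in Eising's formula \cite{Eis}, this quantity describes complex perturbations. Real perturbations behave differently, see \cite{HD}. The following comparison is sufficient for our purpose.

\begin{lemma}\label{lem:real}
Let $0<t\le\tau$ and $\lambda\in D$. Then $d(\lambda)\ge t\,(t+|\im\lambda|)/30$.
\end{lemma}

\begin{proof}
If $T+\Delta$ has a left eigenvector $y$ with $y_1=0$, then $\dim\K_n(T+\Delta,e_1)<n$. For real $\lambda$ the minimum $d(\lambda)$ is attained at a real vector $y$, and $\Delta=-yy^T(T-\lambda I)$ shows that $d(\lambda)\ge t$. Since $d$ is $1$-Lipschitz, $d(\lambda)\ge t-\eta$ for all $\lambda$, where $\eta=|\im\lambda|$. This settles the case $\eta\le t/2$.

For $\eta>t/2$ it suffices to show $d(\lambda)\ge t\eta/10$, so we may assume $d(\lambda)\le\eta/5$. Choose the phase of a minimizer $y=y'+\imath y''$ such that the real vectors $y',y''$ are orthogonal and $\|y''\|\le\|y'\|$. Put $r^T=y^T(T-\lambda I)$. Taking imaginary parts gives $\eta/\sqrt2\le5\|y''\|+d(\lambda)$, whence $\|y''\|\ge\eta/10$. The real matrix
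$$ \Delta=-\frac{y'(\re r)^T}{\|y'\|^2}-\frac{y''(\im r)^T}{\|y''\|^2} $$
satisfies $y^T(T+\Delta)=\lambda y^T$. Therefore $t\le\|\Delta\|_F\le\|r\|/\|y''\|\le10\,d(\lambda)/\eta$.
\end{proof}

The next lemma ties the size of $u$ to that of the single polynomial $p$.

\begin{lemma}\label{lem:points}
\begin{itemize}
\item[(a)] For $0<t\le\tau$ we have $\big|\phi-\log_+|p|\big|\le\log(181/t^2)$ on $D$.
\item[(b)] Let finitely many $a_j,\lambda_j\in\C$ satisfy $\sum_ja_j=0$ and $\sum_ja_jp(\lambda_j)=0$. Then
$$ |a_1|\,\|u(\lambda_1)\|\le\sum_{j\ge2}|a_j|\Big(1+\frac{|\lambda_j-\lambda_1|}{d(\lambda_1)}\Big)\|u(\lambda_j)\|. $$
\end{itemize}
\end{lemma}

\begin{proof}
On $D$, \eqref{eq:u} gives $\max\{1,|p|\}\le5\|u\|$. The first entry of $u(z)-e_1$ is zero, so $d(z)\|u(z)-e_1\|\le|p(z)|+5$. Together with $d(z)\ge t^2/30$ this proves (a).

In (b), the first entry of $y=\sum_ja_ju(\lambda_j)$ is zero, and \eqref{eq:u} gives
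$$ y^T(\lambda_1I-T)=\sum_ja_j(\lambda_1-\lambda_j)u(\lambda_j)^T. $$
Hence $d(\lambda_1)\|y\|\le\sum_{j\ge2}|a_j||\lambda_j-\lambda_1|\|u(\lambda_j)\|$. The claim follows by the triangle inequality.
\end{proof}

\subsection{The trade-off between $\rho$ and $\tau$}

The function $\log_+|p|$ has a kink along the curve $|p|=1$, whereas the Laplacian of $\phi$ is at most $2/\rho^2$. So the two functions can be close only if $\rho$ is small. Lemma~\ref{lem:points}(a) alone would lose a factor $\sqrt{\log n}$ in this argument, and we use part (b) to localize the comparison. We locate the kink with a barrier that has a corner on the real axis. Its large slope near the corner compensates for the weakness of Lemma~\ref{lem:real} near that axis.

\begin{theorem}\label{thm:tradeoff}
Let $n\ge2$ and let $T\in\R^{n\times n}$ be an unreduced upper Hessenberg matrix with $\|T\|\le1$. Then
$$ \rho\ \le\ \frac Cn\sqrt{\min\Big\{n,\ \log\Big(e+\frac1{n\tau}\Big)\Big\}}\ =\ \frac{C}{\Psi(n,\tau)}. $$
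\end{theorem}

\begin{proof}
Put $t=\min\{\tau,1/n\}$ and $\ell=\ell(t)$. Then $1\le\ell\le2\ell(\tau)$ and $1/t\le ne^\ell$. By Lemma~\ref{lem:curvature}(c), it suffices to prove $\rho^2\le C\ell/n^2$ under the assumption $\ell\le c_0n$. Here $c_0>0$ is a small absolute constant that is fixed in Step~3. The assumption implies $n\ge1/c_0$. The bound of Lemma~\ref{lem:points}(a) satisfies
\begin{equation}\label{eq:w0}
w_0:=\log(181/t^2)\le C(\ell+\log n),
\end{equation}
so $w_0<n/60$ if $c_0$ is small enough.

\medskip\noindent\emph{Step 1: a barrier that touches $\phi$ from below.} For $a\in\R$ let
$$ g_a(z)=\frac n{30}\,|z-a|^{2/3}\cos\Big(\frac23\arg(z-a)\Big),\qquad|\arg(z-a)|\le\pi. $$
This function is continuous, and it is harmonic off $(-\infty,a]$. It is subharmonic on $\C$: near a point of $(-\infty,a)$ it is the maximum of its two harmonic continuations, and its circular means about $a$ are positive. For $z\ne a$ we have $g_a(z)\ge0$ if and only if $|\arg(z-a)|\le3\pi/4$.

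Let $|\alpha|\le\pi/12$. Off $(-\infty,a]$, the derivative of $g_a$ in the direction $e^{\imath\alpha}$ is at least $\frac n{45}\cos(\frac{5\pi}{12})|z-a|^{-1/3}\ge\frac n{180}|z-a|^{-1/3}$. Integration, together with continuity for $\alpha=0$, gives
\begin{equation}\label{eq:slope}
\pm\big(g_a(z\pm re^{\imath\alpha})-g_a(z)\big)\ge\frac{nr}{180\,(r+|z-a|)^{1/3}}\qquad(z\in\C,\ r>0).
\end{equation}

On $D$ we have $g_6<0\le\phi$. A zero $\lambda$ of $p$ satisfies $|\lambda|\le1$ and $\phi(\lambda)\le w_0<n/60\le g_{-2}(\lambda)$. By continuity there is an $a\in(-2,6)$ with $\min_D(\phi-g_a)=0$. Put $g=g_a$ and $\psi=\phi-g$, and fix $z_0\in D$ with $\psi(z_0)=0$. Since $|g|<n/6$ on $D$, Lemma~\ref{lem:curvature}(b) shows that
\begin{equation}\label{eq:outer}
\phi(z)>2|g(z)|\qquad(3\le|z|\le4).
\end{equation}
In particular, $|z_0|<3$. Note also that $g(z_0)=\phi(z_0)\ge0$.

\medskip\noindent\emph{Step 2: a minimum principle.} Let $\gamma\ge0$ and $R_\gamma=\{z\in D\,;\,g(z)\ge\gamma\}$. Let $f$ be a polynomial and let $w$ be harmonic in a neighbourhood of $R_\gamma$. We claim that
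\begin{equation}\label{eq:amplify}
\big|\phi-\gamma-\log_+|f|\big|\le w\ \text{ on }R_\gamma\quad\Longrightarrow\quad\psi\ge g-\gamma-3w\ \text{ on }R_\gamma.
\end{equation}
The hypothesis implies $w\ge0$ on $R_\gamma$. Consider the continuous function $F=\log_+|f|-2(g-\gamma-w)$ on the compact set $R_\gamma$. It is nonnegative where $g-\gamma\le w$. It is also nonnegative where $|z|=4$, because there $\log_+|f|\ge\phi-\gamma-w\ge2g-\gamma-w$ by \eqref{eq:outer}.

The remaining points of $R_\gamma$ form an open subset of $\C$. On this set $g>0$ and $\log_+|f|\ge g-\gamma-w>0$, so $F$ is harmonic there. The minimum principle gives $F\ge0$ on $R_\gamma$. Hence $\phi-\gamma\ge\log_+|f|-w\ge2(g-\gamma)-3w$, which proves \eqref{eq:amplify}.

We apply \eqref{eq:amplify} with $\gamma=0$, $f=p$ and $w=w_0$. Evaluation at $z_0$ yields
\begin{equation}\label{eq:height}
g(z_0)\le3w_0.
\end{equation}

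\medskip\noindent\emph{Step 3: the local scale.} Let $M\ge3$ be a constant to be chosen, and assume $c_0\le1/M$. Put $b=|z_0-a|\le9$ and define $r>0$ by $r(r+b)^{1/3}=M\ell/n$. Then $r\le1$. Further, put
$$ \sigma=(r+b)^{1/3}<3,\qquad h=t+|\im z_0|\le4, $$
$$ \Gamma=\frac{nr}{180\,\sigma}=\frac{M\ell}{180\,\sigma^2},\qquad B=2\log\Big(4+\frac{9r}t\Big)+\log\frac{90}h. $$
We show that $\Gamma>12B$ for a suitable absolute constant $M$. In this step the constants $C$ do not depend on $M$ or $c_0$. First, $r/t\le M\ell e^\ell/\sigma$. To estimate $h$ we distinguish three cases.
\begin{itemize}
\item[(i)] Let $b\ge r$ and $|\arg(z_0-a)|\ge\pi/2$. As $g(z_0)\ge0$, we have $|\arg(z_0-a)|\le3\pi/4$. Thus $h\ge b/\sqrt2\ge\sigma^3/3$.
\item[(ii)] Let $b\ge r$ and $|\arg(z_0-a)|<\pi/2$. Then $g(z_0)\ge nb^{2/3}/60\ge n\sigma^2/120$. By \eqref{eq:w0} and \eqref{eq:height}, $n\sigma^2\le C\ell\sqrt n$, and so $n\le C\ell^2\sigma^{-4}$.
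\item[(iii)] Let $b<r$. Then $\sigma^4\le2r\sigma=2M\ell/n$, and so $n\le2M\ell\sigma^{-4}$.
\end{itemize}
In (ii) and (iii) we use $1/h\le1/t\le ne^\ell$. In all three cases we obtain $1/h\le CM\ell^2e^\ell\sigma^{-4}$. Consequently
$$ B\le C(\ell+\log M+\sigma^{-1})\le C\,\frac{\ell\log M}{\sigma^2}\le C\,\frac{\log M}{M}\,\Gamma. $$
We fix $M$ so large that $\Gamma>12B$. Then we fix $c_0\le1/M$ so small that $w_0<n/60$.

\medskip\noindent\emph{Step 4: the local comparison.} We claim that
\begin{equation}\label{eq:goal}
6r^2/\rho^2>\Gamma/2.
\end{equation}
This gives $\rho^2<12r^2/\Gamma=2160\,M\ell/n^2$ and proves the theorem.

Suppose that \eqref{eq:goal} fails. The circle $|z-z_0|=r$ lies in $D$, so $\psi\ge0$ on it. By Lemma~\ref{lem:curvature}(a) and the subharmonicity of $g$, the mean of $\psi$ over this circle is at most $r^2/(2\rho^2)$. Each of the two arcs $\{z_0\pm re^{\imath\alpha}\,;\,|\alpha|\le\pi/12\}$ is one twelfth of the circle. Hence they contain points $z_\pm$ with $\psi(z_\pm)\le6r^2/\rho^2\le\Gamma/2$. Put $\gamma=g(z_0)=\phi(z_0)$. By \eqref{eq:slope},
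\begin{equation}\label{eq:zpm}
\psi(z_+)\le\Gamma/2,\qquad g(z_+)\ge\gamma+\Gamma,\qquad\phi(z_-)\le\gamma-\Gamma/2.
\end{equation}

Again by \eqref{eq:slope}, the set $R_\gamma$ does not meet the cone $\{z_0-r'e^{\imath\alpha}\,;\,r'>0,\ |\alpha|\le\pi/12\}$. This cone contains the disc of radius $r/4$ about $z_*=z_0-r$. Thus
$$ w(z)=B+2\log\frac{|z-z_*|}r $$
is harmonic in a neighbourhood of $R_\gamma$. Let $z\in R_\gamma$ and $s=|z-z_*|\ge r/4$. The points $z,z_0,z_-$ lie in $D$ and their mutual distances are at most $9s$. If $\lambda,\lambda'$ are any two of them, then $h\le(t+|\im\lambda|)(1+9s/t)$. Lemma~\ref{lem:real} gives $1/d(\lambda)\le30(1+9s/t)/(th)$, and therefore
\begin{equation}\label{eq:weights}
1+\frac{|\lambda-\lambda'|}{d(\lambda)}\le\frac{30}h\Big(1+\frac{9s}t\Big)^2\le\frac{30}h\,\frac{s^2}{r^2}\Big(4+\frac{9r}t\Big)^2=\frac{e^{w(z)}}3.
\end{equation}
For $z=z_0$ we have $w(z)=B<\Gamma/2$, so \eqref{eq:zpm} and \eqref{eq:weights} imply
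\begin{equation}\label{eq:small}
\Big(1+\frac r{d(z_0)}\Big)\|u(z_-)\|\le\frac{e^\gamma}2=\frac{\|u(z_0)\|}2.
\end{equation}
By Lemma~\ref{lem:points}(b) with coefficients $1,-1$, this forces $p(z_0)\ne p(z_-)$. So we may define the polynomial
$$ f(z)=\frac{p(z)-p(z_-)}{p(z_0)-p(z_-)}. $$
The coefficients $1,\ -f(z),\ f(z)-1$ at the points $z,z_0,z_-$ satisfy the hypotheses of Lemma~\ref{lem:points}(b). We apply it once with $\lambda_1=z$ and once with $\lambda_1=z_0$. By \eqref{eq:weights} and \eqref{eq:small}, we obtain on $R_\gamma$
$$ \|u\|\le\tfrac13e^{w+\gamma}\big(|f|+|f-1|\big),\qquad e^\gamma|f|\le\tfrac13e^w\|u\|+\tfrac12e^\gamma|f-1|. $$
The first inequality gives $\phi-\gamma\le\log_+|f|+w$. The second gives $|f|\le\frac23e^{w-\gamma}\|u\|+1$. On $R_\gamma$ we have $e^w\ge3$ and $\phi\ge g\ge\gamma$. Hence $\max\{1,|f|\}\le e^{w-\gamma}\|u\|$, that is, $\log_+|f|\le\phi-\gamma+w$.

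Thus the hypothesis of \eqref{eq:amplify} holds. Since $z_+\in R_\gamma$ and $w(z_+)\le B+2\log2\le2B$, we conclude that
$$ \psi(z_+)\ge g(z_+)-\gamma-3w(z_+)\ge\Gamma-6B>\Gamma/2. $$
This contradicts \eqref{eq:zpm} and proves \eqref{eq:goal}.
\end{proof}

We can now complete the proof of \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\beta\le\infty$. Every realization $(H,x)$ of a Lagrangian subspace of $\R^{2n}$ satisfies
$$ \mu_\beta(H,x)\ge c\,\Psi(n,\beta). $$
\end{theorem}

\begin{proof}
If $\tau<\min\{\beta,1/n\}$, then Lemma~\ref{lem:harm} gives $\mu_\beta(H,x)\ge n/2\ge\Psi(n,\beta)/2$. Otherwise $\ell(\tau)\le\max\{\ell(\beta),\log(e+1)\}\le2\ell(\beta)$. Lemma~\ref{lem:harm} and Theorem~\ref{thm:tradeoff} then give $\mu_\beta(H,x)\ge1/(2\rho)\ge c\,\Psi(n,\beta)$.
\end{proof}

\section{Applications}\label{sec:applications}

The procedure in \cite[Sec.~4]{SS} replaces a perturbed Krylov space by a Lagrangian subspace. Since $\delta$ is the distance to the nearest such subspace, our lower bounds hold for this procedure and for every alternative to it. In particular, an improvement of the factor $n$ has the following price.

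\begin{corollary}\label{cor:price}
There is an absolute constant $L_0$ with the following property. If $L\ge L_0$ and some realization satisfies $\mu_\beta(H,x)\le n/L$, then $L\le C\sqrt n$ and $\beta\le e^{-cL^2}/n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\min\{n,\ell(\beta)\}\ge cL^2$. For large $L_0$ this implies $\ell(\beta)\ge4$, and hence $1/(n\beta)\ge e^{\ell(\beta)/2}$.
\end{proof}

This restriction is caused by the skew-Hamiltonian structure. The unstructured matrix $K=QT_0Q^T$, with $Q$ and $T_0$ as in \eqref{eq:Heps}, also has norm one and generates $\Lag$. Let $\|E\|\le1/(3n)$ and let $Y$ be the Krylov matrix of $K+E$ and $q_1$. As in Theorem~\ref{thm:upper} we have $\|Y-Q\|\le1/2$, and now $(I-P_\Lag)Y=(I-P_\Lag)EYT_0^T$. So $\K_n(K+E,q_1)$ lies within gap $3\|E\|$ of $\Lag$ itself.

The experiment in \cite{SS} uses the matrix \eqref{eq:Hhat} for an orthonormal basis, which is $H_0$ in our notation.

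\begin{corollary}\label{cor:orthonormal}
For all $n\ge2$ and $0<\beta\le\infty$ we have $n/(2\pi)\le\mu_\beta(H_0,q_1)\le18n$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} if $\|E\|\le1/(3n)$, and from $\delta\le1$ otherwise. The unit vector $v$ with $v_k=\sqrt{2/n}\,\sin(\pi k/n)$ satisfies $v_n=0$ and $\|(T_0-I)v\|=2\sin(\pi/(2n))\le\pi/n$. So $\rho\le\pi/n$, and Lemma~\ref{lem:harm} applies.
\end{proof}

By \eqref{eq:main}, the matrix $H_0$ is optimal up to a constant factor if $\beta\ge1/n$. For $\beta\le e^{-n}/n$ it misses the optimum by a factor of order $\sqrt n$.

Finally, we consider the random perturbations $H_0+\beta E$ of that experiment, where we take the entries of $E$ to be independent and standard normal. For each $\beta>0$ the perturbed Krylov space has dimension $n$ almost surely. In the limit $\beta\to0$, the observed order $n\beta$ has to be corrected by a slowly growing factor. The factor, and the idea of detecting it with windowed Fourier vectors, are known from the norm of random Toeplitz and Hankel matrices \cite{Mec}.

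\begin{theorem}\label{thm:gauss}
Let $n\ge6$, let $E\in\R^{2n\times2n}$ have independent standard normal entries, and put $\delta_\beta=\delta(\K_n(H_0+\beta E,q_1))$. Then
$$ c\,n\sqrt{\log n}\le\liminf_{\beta\downarrow0}\frac{\mathbb E\,\delta_\beta}\beta\le\limsup_{\beta\downarrow0}\frac{\mathbb E\,\delta_\beta}\beta\le C\,n\sqrt{\log n}. $$
\end{theorem}

\begin{proof}
Let $m=\lfloor(n-2)/4\rfloor$ and $\zeta=e^{4\pi\imath/n}$. For $|j|\le m$ define $v^{(j)}\in\C^n$ by $v_k^{(j)}=\sqrt{2/n}\,\sin(\pi k/n)\,\zeta^{jk}$, and put $z_j=Qv^{(j)}$. As above, $v_n^{(j)}=0$ and $\|(T_0-\zeta^{-j}I)v^{(j)}\|\le\pi/n$. The discrete Fourier transform of $k\mapsto\sin^2(\pi k/n)$ is supported on $\{0,\pm1\}$, so the $z_j$ are orthonormal.

Since $z_{-j}=\overline{z_j}$, the real matrices $\sqrt2\re(z_jz_j^T)$, $1\le j\le m$, are orthonormal for the Frobenius inner product. Hence the variables $\sqrt2\re(z_j^TJEz_j)$, $1\le j\le m$, are independent and standard normal. The expected maximum of their moduli is at least $c\sqrt{\log n}$. Now \eqref{eq:firstorder} and Fatou's lemma give the lower bound.

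For the upper bound let $G=[\,q_i^TJEq_j\,]_{i,j\le n-1}$, which has independent standard normal entries. Define $\Sigma(G)\in\R^{n\times n}$ by $\Sigma(G)_{ij}=\sum_{s\ge0}G_{i+s,j-1-s}$, where entries out of range are zero. For the perturbation $\beta E$, the matrices in \eqref{eq:S} satisfy $Y\to Q$ and $S/\beta\to G+G^T$ as $\beta\to0$. By \eqref{eq:V},
$$ \limsup_{\beta\downarrow0}\delta_\beta/\beta\le\|\Sigma(G)\|+\|\Sigma(G^T)\|. $$
The entries in one row or one column of $\Sigma=\Sigma(G)$ come from different antidiagonals of $G$. So they are independent, with variances at most $n$. Thus $\mathbb E\,\Sigma\Sigma^T$ and $\mathbb E\,\Sigma^T\Sigma$ are diagonal and have norm at most $n^2$. Every real $n\times n$ matrix $Z$ with centered, jointly Gaussian entries satisfies
$$ \mathbb E\|Z\|\le\big(2\log(2n)\max\{\|\mathbb E\,ZZ^T\|,\|\mathbb E\,Z^TZ\|\}\big)^{1/2}, $$
see \cite[Thm.~4.1.1]{Tro}. Hence $\mathbb E\|\Sigma(G^T)\|=\mathbb E\|\Sigma(G)\|\le n\sqrt{2\log(2n)}$. Since $\delta_\beta/\beta\le18n\|E\|$ by Corollary~\ref{cor:orthonormal}, the reverse Fatou lemma finishes the proof.
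\end{proof}

\section{Conclusions}

We determined, up to absolute constants, the best linear bound on the loss of isotropy that a skew-Hamiltonian realization of a Lagrangian subspace can satisfy for all real perturbations of relative $2$-norm at most $\beta$. The optimal constant has order $n$ for $\beta\ge1/n$. For smaller $\beta$ it has order $n/\sqrt{\log(e+1/(n\beta))}$, until it reaches $\sqrt n$. In every case the optimal order is attained by the minimal-norm matrix of \cite{SS} for a suitably graded orthogonal basis.

The lower bound concerns the supremum over the whole ball $\|E\|\le\beta$, and the perturbation that witnesses it may be much smaller than $\beta$. We have not tried to optimize the constants.

\end{document}
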